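# A converse theorem for least squares regression estimators with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wellner showed that when the errors have $p<1+2/\alpha$ moments, the Least Squares Estimator (LSE) over a model with entropy exponent $\alpha$ converges at the 'noise rate' $n^{-1/2+1/(2p)}$, and that some models allow nothing better. We determine which models allow a better rate.

For every bounded Glivenko–Cantelli model and every polynomial rate faster than the noise rate, we prove that the LSE attains the rate if and only if the model satisfies an entropy bound and a local maximal inequality at all smaller sample sizes. No convexity is assumed and no logarithm is lost. Such rates therefore pass to all submodels, which is false for every polynomial rate slower than the noise rate.

Under the usual entropy conditions, a single error law such as Student's $t_p$ detects the hard models: they are exactly those whose local envelopes fail to shrink polynomially. We also show that neither a penalty nor a Glivenko–Cantelli enlargement can cure the model of interval indicators.

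The main tool is a doubling inequality for the oscillation of multiplier processes.

## 1. Introduction

### 1.1. Motivation and problems

Suppose that we observe
$$Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with law $P$, the errors $\xi_i$ are i.i.d., centered and independent of the $X_i$, and $f_0$ belongs to a uniformly bounded class $\mathcal F$. The size of $\mathcal F$ is commonly measured by the following condition, with exponent $\alpha\in(0,2)$:

**(F)** Either $\sup_Q\log\mathcal N(\delta,\mathcal F,L_2(Q))\lesssim\delta^{-\alpha}$, with $Q$ ranging over finitely supported laws, or $\log\mathcal N_{[\,]}(\delta,\mathcal F,L_2(P))\lesssim\delta^{-\alpha}$.

Han and Wellner [4] proved that under (F) and an $L_{p,1}$ moment condition, the $L_2(P)$ loss of the LSE is
$$\mathcal O_{\mathbf P}\big(n^{-\frac1{2+\alpha}}\vee n^{-\frac12+\frac1{2p}}\big).\tag{1.1}$$
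The second term, the noise rate, dominates when $p<1+2/\alpha$. Their proof bounds the loss by a multiplier process. It then bounds that process by Rademacher averages at all sample sizes $k\le n$.

They also constructed hard models showing that (1.1) cannot be improved under (F) alone. This leaves open what happens in a model that is given to us.

**Question 1.** For a given model, which rates faster than the noise rate does the LSE attain? Can it converge faster than the multiplier inequality predicts?

A large multiplier process need not produce a large loss. Among the indicators of intervals, for instance, the LSE can fit an outlier with an arbitrarily short interval, at no cost in $L_2(P)$. The hard examples in [4] avoid this by deleting the small sets from the model. This suggests a second question.

**Question 2.** Can a hard model be cured by enlarging it, so that narrow spikes absorb the outliers?

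In Section 2 we answer Question 1 by a necessary and sufficient condition, for rates that hold uniformly in $f_0$. The condition is monotone in $\mathcal F$, so the answer to Question 2 is negative among Glivenko–Cantelli models. We also show that the noise rate is the boundary of this phenomenon. In Section 3 we fix the error law, identify the hard models, and give a non-asymptotic lower bound. Proofs are in Sections 4–6.

### 1.2. Notation

We write $\|\cdot\|$ for the $L_2(P)$ norm and $\|\xi\|_{p,1}=\int_0^\infty\mathbb P(|\xi|>t)^{1/p}\,dt$. Let $\mathcal E_p$ be the set of centered laws with $\|\xi\|_{p,1}\le1$. The $\epsilon_i$ are independent Rademacher variables, independent of everything else.

A *model* is a class of measurable functions with $|f|\le1$ that is pointwise measurable: each member is a pointwise limit of a sequence from a fixed countable subclass. Models do not depend on $n$, except in Theorem 3. An *LSE* is any measurable estimator $\hat f_n\in\mathcal F$ that minimizes $\sum_i(Y_i-f(X_i))^2$ up to an additive error of $1$.

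For $f_0\in\mathcal F$ let
$$\mathcal F(f_0,\delta)=\{f-f_0:f\in\mathcal F,\ \|f-f_0\|<\delta\},\qquad F_{f_0,\delta}=\sup_{g\in\mathcal F(f_0,\delta)}|g|,$$
and put
$$\psi(k,\delta)=\sup_{f_0\in\mathcal F}\mathbb E\sup_{g\in\mathcal F(f_0,\delta)}\Big|\sum_{i=1}^k\epsilon_ig(X_i)\Big|.$$
Since the balls are open, the suprema over $g$ reduce to countable ones. Constants $C$, and those implicit in $\lesssim$, never depend on $f_0$, on sample sizes or on radii.

## 2. The converse theorem

### 2.1. Characterization of the convergence rates

We parametrize rates by $\alpha>0$ and set
$$\delta_n=n^{-\frac1{2+\alpha}},\qquad s=\frac{2+\alpha}{p}-\alpha,\qquad\text{so that}\quad n^{1/p}\delta_n^s=n\delta_n^2=\delta_n^{-\alpha}.\tag{2.1}$$
For $p>1$, the rate $\delta_n$ is faster than the noise rate exactly when $p<1+2/\alpha$. In that case $0<s<2/p$.

**Theorem 1.** *Let $\mathcal F$ be a $P$-Glivenko–Cantelli model, $\alpha>0$ and $1<p<1+2/\alpha$. The following are equivalent.*

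*(a) There are an LSE and constants $C,r>0$ such that*
$$\mathbb P\big(\|\hat f_n-f_0\|\ge t\delta_n\big)\le Ct^{-r}\quad\text{for all }n\ge1,\ t\ge1,\ f_0\in\mathcal F,\tag{2.2}$$
*under every error law in $\mathcal E_p$.*

*(b) For each $\sigma>0$ there is $C$ with the following property. If $\|\xi_1\|_{p,1}\le\sigma$, then every $\tilde f_n\in\mathcal F$ with $\sum_i(Y_i-\tilde f_n(X_i))^2\le\sum_i\xi_i^2+1$ satisfies*
$$\mathbb P\big(\|\tilde f_n-f_0\|\ge t\delta_n\big)\le Ct^{-(2+\alpha)(p-1)}\quad\text{for all }n\ge1,\ t\ge1,\ f_0\in\mathcal F.$$

*(c) For $0<\delta\le1$,*
$$\log\mathcal N(\delta,\mathcal F,L_2(P))\lesssim\delta^{-\alpha},\tag{C1}$$
$$\psi(k,\delta)\lesssim k^{1/p}\delta^s\quad\text{for all }1\le k\le\delta^{-(2+\alpha)}.\tag{C2}$$

The main assertion is that (a) implies (C2). Condition (C1) is needed by every estimator, and (C2) is the additional cost of using least squares. If the entropy is of exact order $\delta^{-\alpha}$, then $\delta_n$ is the Gaussian minimax rate [13]. The theorem then says precisely which models keep this rate with fewer than $1+2/\alpha$ moments.

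**Remark 1.**

1. Part (b) covers every LSE over every submodel containing $f_0$. So if one LSE has rate $\delta_n$, then all of them do, in all submodels.
2. A uniform risk bound $\mathbb E\|\hat f_n-f_0\|^r\lesssim\delta_n^r$ for any $r>0$ implies (2.2). We do not treat the weaker hypothesis of a bare $\mathcal O_{\mathbf P}$ bound.
3. Condition (F) is not assumed, and $\alpha\ge2$ is allowed.

For VC models the criterion involves only the local envelopes.

**Corollary 1.** *Let $\mathcal F$ be a VC-subgraph model, $p>1$ and $0<s<2/p$. Then (a) and (b) hold with $\delta_n=n^{-(p-1)/(p(2-s))}$ if and only if*
$$\sup_{f_0\in\mathcal F}P(F_{f_0,\delta}>x)\lesssim(\delta^s/x)^p\quad\text{for all }x,\delta>0.\tag{2.3}$$

### 2.2. Comparison with earlier results

The closest work is that of Han and Wellner [3] and Kuchibhotla and Patra [6]. For VC-subgraph models and $L_{2,1}$ errors, [3] shows that $\|F_{f_0,\delta}\|\lesssim\delta^s$ gives the rate $n^{-1/(2(2-s))}$. It also constructs, for each $s$, one model in which this rate is essentially sharp. Sufficient envelope conditions for larger classes and heteroscedastic errors are given in [6].

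Those upper bounds hold at an individual $f_0$, and their sharpness is shown by examples. Our results concern the worst case over $f_0$ and give necessity in *every* model. At $p=2$, Corollary 1 shows that the exact condition is the weak $L_2$ form of the one in [3].

Necessary and sufficient conditions are known in other settings. Van de Geer and Wegkamp [11] treat consistency. For convex constraints and Gaussian errors, Chatterjee [2] gives a variational description of the loss. In the same setting, Prasadan and Neykov [10] characterize the worst-case risk through *differences* of local Gaussian widths, and note that the usual fixed-point bound can be far from sharp.

Kur and Rakhlin [7, Corollary 3.2] observed, for convex models and Gaussian errors, that a very small loss forces a small ball to be about as rich as the whole model. Our Lemma 3 is a statement of that type: the local supremum of the multiplier process hardly changes as the radius decreases to zero. The further step is to prove that its limit vanishes. We do this by a doubling argument modelled on the oscillation theory of Itô and Nisio [5].

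### 2.3. An impossibility result

For rates slower than the noise rate, no condition that is monotone in the model can characterize (a).

**Proposition 1.** *Given any positive sequence $u_n\to0$, there are a Glivenko–Cantelli model $\mathcal F$ and a submodel $\mathcal F'\ni0$ such that:*

*(i) $\mathcal F$ satisfies (a), with $r=2$, for all $\alpha>0$ and $p>1+2/\alpha$;*

*(ii) for $f_0=0$ and Rademacher errors, every LSE over $\mathcal F'$ satisfies $\limsup_n\mathbb P(\|\hat f_n\|\ge u_n)=1$.*

We do not settle the boundary case $p=1+2/\alpha$.

## 3. Hard models

### 3.1. A single error law

Part (a) of Theorem 1 is uniform over error laws. Under (F), it is enough to test one law with a power tail:

**(T)** $\xi_1$ is symmetric and $\mathbb P(|\xi_1|>t)=ct^{-p}(1+O(t^{-\eta}))$ as $t\to\infty$, for some $c,\eta>0$.

Student's $t_p$ and the symmetrized Pareto laws are examples.

**Theorem 2.** *Let $\mathcal F$ satisfy (F) with exponent $\alpha_0\le\alpha$, and let $1<p<1+2/\alpha$. If some LSE satisfies (2.2) under one error law obeying (T), then (a), (b) and (c) hold.*

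**Corollary 2.** *Let $\mathcal F$ satisfy (F) with exponent $\alpha_0$, let $1<p<1+2/\alpha_0$, and let the errors obey (T). For any LSE, the following are equivalent:*

*(i) $\sup_{f_0}\mathbb E\|\hat f_n-f_0\|=O(n^{-\frac12+\frac1{2p}-\beta})$ for some $\beta>0$;*

*(ii) $\sup_{f_0}PF_{f_0,\delta}=O(\delta^\gamma)$ as $\delta\downarrow0$, for some $\gamma>0$.*

Call the model *hard* if (i) fails. Since (ii) does not involve $p$, a model that is hard for one $p\in(1,1+2/\alpha_0)$ is hard for all of them.

### 3.2. Lower bound for enlarged and penalized models

For indicator signals we can say more at each sample size. In the next theorem the working model and the penalty may depend on $n$, and the working model need not contain the truth.

**Theorem 3.** *Let $\mathcal G$ be a model and $\mathrm{pen}:\mathcal G\to\mathbb R$ a deterministic function. Let $\hat f$ minimize $\sum_i(Y_i-f(X_i))^2+\mathrm{pen}(f)$ over $\mathcal G$ up to an additive error of $1$. Suppose that an integer $K\ge100$ and a number $T$ satisfy*
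$$\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i=1}^K\epsilon_if(X_i)\Big|\le\frac K{100},\qquad n\,\mathbb P(\xi_1\ge T)\ge K,\qquad 50+20\,\mathbb E|\xi_1|\le T\le n.$$
*Then for every partition of the covariate space into $D=\lceil20n/T\rceil$ sets $I_j$ of equal probability,*
$$\max_{j\le D}\mathbb E_{f_0=\mathbf 1_{I_j}}\|\hat f-f_0\|\ge\frac1{20}\sqrt{T/n}.$$

For a fixed Glivenko–Cantelli model, $K$ can be taken constant. We may then take $T\asymp n^{1/p}$, either under (T) or for the law in $\mathcal E_p$ that puts mass $K/n$ at each of $\pm(n/2K)^{1/p}$ and the rest at $0$. The lower bound is then the noise rate.

**Example 1.** Let the design be uniform. Every Glivenko–Cantelli model containing the indicators of intervals has worst-case risk $\gtrsim n^{-1/2+1/(2p)}$ for all large $n$, whatever the penalty. This covers step functions with a bounded number of pieces, unimodal functions, and the total variation ball of radius $2$ (with right-continuous versions). Taking the $I_j$ to be slabs gives the same bound for indicators of closed convex subsets of $[0,1]^d$.

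Thus small sets need not be deleted in Examples 1–3 of [4], once the risk is maximized over $f_0$. By comparison, Theorem 4 of [4] uses a model depending on $n$, requires $p\ge\sqrt{\log n}$ and loses a logarithmic factor. An earlier lower bound of the same order, for a specially chosen finite model with fixed design, is due to Mitchell and van de Geer [9].

## 4. Proofs for the main results

### 4.1. Preliminaries

The function $\psi$ is non-decreasing in both arguments and subadditive in $k$. Hence $\mathbb E\psi(N,\delta)\le2\psi(k,\delta)$ when $\mathbb EN=k\in\mathbb N$. For a Glivenko–Cantelli model, $\psi(k,3)=o(k)$. In the next two displays, suprema are over $g\in\mathcal F(f_0,\delta)$.

We use the multiplier inequality [4, Theorem 1] in the following form. Suppose that $\psi(k,\delta)\le Ak^\theta$ for $k\le n$, where $0<\theta\le1$. Let the multipliers be independent of the covariates. Assume that they are either independent and centered, or of the form $\epsilon_iw_i$ with arbitrarily dependent $w_i$. Then
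$$\mathbb E\sup_g\Big|\sum_{i=1}^n\xi_ig(X_i)\Big|\le4A\int_0^\infty\Big(\sum_{i=1}^n\mathbb P(|\xi_i|>t)\Big)^\theta dt.\tag{4.1}$$
In the second case, the cited theorem is applied to the centered functions $(\epsilon,x)\mapsto\epsilon g(x)$.

Symmetrization and contraction give
$$\mathbb E\sup_g\Big|\sum_{i=1}^k\big(g^2(X_i)-Pg^2\big)\Big|\le16\,\psi(k,\delta).\tag{4.2}$$
Under (F) with exponent $\alpha_0$, the local maximal inequalities [4, Proposition 4], applied at radius $\delta\vee k^{-1/(2+\alpha_0)}$, give
$$\psi(k,\delta)\lesssim k^{\frac{\alpha_0}{2+\alpha_0}}+\sqrt k\,\delta^{1-\alpha_0/2}\lesssim k^{\frac{\alpha_0}{2+\alpha_0}}+k\delta^2.\tag{4.3}$$

Next, let $Z$ be the supremum norm of a finite sum of independent centered processes, and let $M$ be the largest supremum norm of a summand. The Hoffmann-Jørgensen inequalities [8, Chapter 6] give
$$\mathbb P(Z>4^dx)\lesssim_d(\mathbb EZ/x)^{2^d}+\mathbb P(M>x),\qquad(\mathbb EZ^q)^{1/q}\lesssim_q\mathbb EZ+(\mathbb EM^q)^{1/q}\tag{4.4}$$
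for $d\in\mathbb N$ and $q\ge1$. The first bound is Proposition 6.7 of [8], iterated $d$ times and combined with Doob's inequality.

If the summands are symmetric, Lévy's inequalities bound the tail of $M$, and that of the norm of each partial sum, by $2\mathbb P(Z>x)$. Moreover, by [8, Proposition 6.8],
$$\mathbb P(Z>x)\le1/24\quad\Longrightarrow\quad\mathbb EZ\le6x+6\,\mathbb EM.\tag{4.5}$$

**Lemma 1.** *Let $0\le F\le2$ and $a>0$. Suppose that $\mathbb P(\max_{i\le k}F(X_i)>ak^{1/p})\le1/2$ for $1\le k\le(2/a)^p$. Then $P(F>x)\le2(a/x)^p$ for all $x>0$, and $\mathbb E\max_{i\le k}F(X_i)\le C_pak^{1/p}$ for all $k$.*

*Proof.* Only $a\le x<2$ needs attention. With $k=\lfloor(x/a)^p\rfloor$ we have $(1-P(F>x))^k\ge1/2$, so $P(F>x)\le1/k\le2(a/x)^p$. For the last claim, integrate $1\wedge2k(a/x)^p$. ∎

By Lévy's and Markov's inequalities, Lemma 1 shows that (C2) implies (2.3). Indeed, for $\delta\le1$ take $a=C\delta^s$ with $C\ge2$ large, and note that $(2/a)^p\le\delta^{-sp}\le\delta^{-(2+\alpha)}$. For $\delta>1$ the bound is trivial.

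### 4.2. The doubling inequality

Consider processes $S(g)=\sum_{i\le N}\zeta_ig(X_i)$, where the $\zeta_i$ are i.i.d., symmetric and integrable, $\mathbb EN<\infty$, and $N$, $(\zeta_i)$, $(X_i)$ are independent. Then $\mathbb ES(g)=0$ and $\mathbb E|S(g)|\le C_S\|g\|$. Define
$$S^*(f_0,\delta)=\sup_{g\in\mathcal F(f_0,\delta)}S(g)\ge0,\qquad W_S(f_0)=\mathbb ES^*(f_0,0+)=\lim_{\delta\downarrow0}\mathbb ES^*(f_0,\delta).$$
An open ball containing $f_0$ contains a small ball around $f_0$. Since $S$ is centered, it follows that
$$\mathbb ES^*(f,\delta)\ge W_S(f_0)\quad\text{whenever }\|f-f_0\|<\delta.\tag{4.6}$$

**Lemma 2.** *If $S$ and $S'$ are independent processes of this kind, then*
$$W_{S+S'}(f_0)\ge W_S(f_0)+\lim_{\delta\downarrow0}\ \inf_{f\in\mathcal F:\,\|f-f_0\|<\delta}W_{S'}(f).$$

*Proof.* Fix $\delta>0$. Choose a finite set $\mathcal A\subset\{f\in\mathcal F:\|f-f_0\|<\delta\}$ such that a maximizer $f_1$ of $S$ over $\mathcal A$ satisfies $\mathbb ES(f_1-f_0)\ge W_S(f_0)-\delta$.

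Next choose $0<\rho\le\delta$ with $|\mathcal A|C_S\rho\le\delta$. For each $f\in\mathcal A$, choose a finitely valued $h_f\in\mathcal F$, depending only on $S'$, such that
$$\|h_f-f\|<\rho,\qquad\mathbb ES'(h_f-f)\ge W_{S'}(f)-\delta.$$
Put $h=h_{f_1}$, so that $\|h-f_0\|<2\delta$. Each $h_f$ is independent of $S$, hence
$$\mathbb ES(h-f_0)\ge\mathbb ES(f_1-f_0)-\sum_{f\in\mathcal A}\mathbb E|S(h_f-f)|\ge W_S(f_0)-2\delta.$$
Also $f_1$ is independent of $S'$, hence
$$\mathbb ES'(h-f_0)=\sum_{f\in\mathcal A}\mathbb P(f_1=f)\,\mathbb ES'(h_f-f)\ge\inf_{\|f-f_0\|<\delta}W_{S'}(f)-\delta.$$
Add the two bounds and let $\delta\downarrow0$. ∎

### 4.3. Proof of Theorem 1: necessity

Clearly (b) implies (a). We now prove that (a) implies (c).

Let $S_k(g)=\sum_{i\le N}\epsilon_ig(X_i)$, where $N$ is Poisson with integer mean $k\ge1$. The idea is to use these same $N$ points as the outliers in a sequence of larger and larger samples.

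**Lemma 3.** *Assume (a). For every $\tau\in(0,1)$ there is $C_\tau\ge2$ such that, for all $f_0$ and $k\le n$,*
$$\mathbb P\Big(S_k^*(f_0,\delta_n)-S_k^*(f_0,0+)>C_\tau k^{1/p}\delta_n^s+\tau\psi(k,\delta_n)\Big)\le\tau.$$

*Proof.* Write $S^*(\rho)=S_k^*(f_0,\rho)$ and $Q=\sup_{g\in\mathcal F(f_0,\delta_n)}\sum_{i\le N}g^2(X_i)$. By (4.2) and (2.1),
$$\mathbb EQ\le k\delta_n^2+32\psi(k,\delta_n)\le k^{1/p}\delta_n^s+32\psi(k,\delta_n).\tag{4.7}$$

**(Step 1)** We claim that for $m\ge k$, $\rho\le\delta_n$ and $t\ge1$,
$$S^*(\rho)\le S^*(t\delta_m)+(k/m)^{1/p}\,(Q+tm\rho^2+2)\tag{4.8}$$
outside an event of probability at most $Ct^{-r}+t^{-1}+k/m$.

Put $T=(m/k)^{1/p}$. The law with mass $k/(2m)$ at each of $\pm T$, and the rest at $0$, belongs to $\mathcal E_p$. By [1], we can couple $N$ with a $\mathrm{Bin}(m,k/m)$ variable $N'$, independently of the signs and covariates, so that $\mathbb P(N\ne N')\le k/m$.

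Take the covariate–error pairs $(X_i,T\epsilon_i)$ for $i\le N'$. Add $m-N'$ pairs $(X_i',0)$ with fresh covariates, and permute all pairs at random. The result is an i.i.d. sample with the above error law. Let $\hat g=\hat f_m-f_0$ be computed from it.

Choose $g^*\in\mathcal F(f_0,\rho)$, depending only on $S_k$, with $S_k(g^*)\ge S^*(\rho)-1/(2T)$. The variable $V=\sum_{i\le m}g^*(X_i')^2$ has mean at most $m\rho^2$. On $\{N=N'\}$, comparing the sums of squares at $\hat g$ and $g^*$ gives
$$2TS^*(\rho)\le2TS_k(\hat g)+Q+V+2.$$
So (4.8) holds unless $N\ne N'$, or $\|\hat g\|\ge t\delta_m$, or $V>tm\rho^2$. This proves the claim.

**(Step 2)** Let $\kappa=s/(4(2+\alpha))$. For $t\ge1$ and an integer $L\ge t^{2+\alpha}$, set $\rho_0=\delta_n$ and
$$m_j=2^jLn,\qquad t_j=2^{\kappa j}t,\qquad\rho_j=t_j\delta_{m_j}\qquad(j\ge1).$$
Then $\rho_j\le\delta_n$ and $\rho_j\to0$. Apply (4.8) with $(m_j,\rho_{j-1},t_j)$ for every $j\ge1$. The exceptional probabilities sum to at most $\tau/2$ if $t$ and then $L$ are large.

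By (2.1),
$$m_j^{-1/p}(t_jm_j\rho_{j-1}^2+2)\le C_{t,L}2^{3\kappa j}\delta_{m_j}^s\le C_{t,L}2^{-\kappa j}\delta_n^s.$$
Summing over $j$, we find that with probability at least $1-\tau/2$,
$$S^*(\delta_n)-S^*(0+)\le C_{t,L}k^{1/p}\delta_n^s+C_pL^{-1/p}Q.$$
Finally, $Q\le2\mathbb EQ/\tau$ with probability at least $1-\tau/2$. Use (4.7), taking $L$ so large that $64C_pL^{-1/p}\le\tau^2$. ∎

*Proof that (a) implies (C2).*

**(Step 1)** We show that $W_k:=W_{S_k}$ vanishes. Fix $k$. The difference in Lemma 3 lies in $[0,2N]$, and $\psi(k,\delta_n)\le2k$. Letting $n\to\infty$ and then $\tau\to0$ gives
$$e_n:=\sup_{f\in\mathcal F}\big(\mathbb ES_k^*(f,\delta_n)-W_k(f)\big)\to0.$$
By (4.6), $W_k(f)\ge W_k(f_0)-e_n$ whenever $\|f-f_0\|<\delta_n$.

The sum of two independent copies of $S_k$ is distributed as $S_{2k}$. Lemma 2 therefore gives $W_{2k}\ge2W_k$. Since $\mathcal F$ is Glivenko–Cantelli,
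$$W_k\le2^{-j}W_{2^jk}\le2^{1-j}\psi(2^jk,3)\to0\qquad(j\to\infty).$$
Thus $S_k^*(f_0,0+)=0$ almost surely.

**(Step 2)** Fix $n$ and $\tau\le1/192$, and put
$$B=\max_{k\le n}k^{-1/p}\psi(k,\delta_n)<\infty,\qquad a=C_\tau\delta_n^s+\tau B.$$
Let suprema be over $\mathcal F(f_0,\delta_n)$. Lemma 3, Step 1 and symmetry give $\mathbb P(\sup_g|S_k(g)|>ak^{1/p})\le2\tau$ for $k\le n$. Since $\mathbb P(N\ge k)\ge1/2$, Lévy's inequalities yield
$$\mathbb P\Big(\sup_g\Big|\sum_{i\le k}\epsilon_ig(X_i)\Big|>ak^{1/p}\Big)\le8\tau,\qquad\mathbb P\Big(\max_{i\le k}F_{f_0,\delta_n}(X_i)>ak^{1/p}\Big)\le16\tau.$$
As $(2/a)^p\le\delta_n^{-sp}\le n$, Lemma 1 applies. Together with (4.5), it gives
$$B\le C_p(C_\tau\delta_n^s+\tau B),$$
where $C_p$ does not depend on $\tau$. Taking $\tau\le1/(2C_p)$ shows that $B\lesssim\delta_n^s$. This is (C2) at $\delta=\delta_n$, and monotonicity extends it to $\delta\in(\delta_{n+1},\delta_n]$. ∎

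*Proof that (a) implies (C1).* This is the usual Fano argument. Take Gaussian errors whose law is in $\mathcal E_p$, and fix $t\ge1$ with $Ct^{-r}\le1/2$.

Let $\delta\le4$, and let $f_1,\dots,f_M\in\mathcal F$ be within $\delta$ of some $f_0$ and pairwise at least $\delta/2$ apart. With $n=\lceil(4t/\delta)^{2+\alpha}\rceil$, the LSE identifies each $f_j$ with probability at least $1/2$. Fano's inequality gives $\log M\lesssim1+n\delta^2\lesssim\delta^{-\alpha}$. Each ball of radius $\delta$ is therefore covered by $\exp(C\delta^{-\alpha})$ balls of radius $\delta/2$. Iterating from $\delta=4$ proves (C1). ∎

### 4.4. Proof of Theorem 1: sufficiency

Assume (c).

**(Step 1)** We first bound $\psi(k,\rho)$ for $\rho\ge\delta_k$. Cover $\mathcal F$ by $M$ open balls of radius $\delta_k$, with centers $f_j\in\mathcal F$ and $\log(2M)\lesssim k\delta_k^2$. Write $f-f_0=(f_j-f_0)+(f-f_j)$, where only centers with $\|f_j-f_0\|<2\rho$ occur. Apply Bernstein's inequality to the first part and Talagrand's concentration inequality to the supremum over each small ball. A union bound over $j$ gives
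$$\psi(k,\rho)\lesssim\psi(k,\delta_k)+\rho\sqrt{k\log(2M)}+\log(2M)\lesssim k\delta_k\rho.$$

Put $k_\rho=\rho^{-(2+\alpha)}$ and $v=\max\{\frac1p,\frac{1+\alpha}{2+\alpha}\}<1$. Then (C2) and the last display give
$$\psi(k,\rho)\lesssim\rho^{-\alpha}(k/k_\rho)^{1/p}\quad(k\le k_\rho),\qquad\psi(k,\rho)\lesssim\rho^{-\alpha}(k/k_\rho)^v\quad(k\ge k_\rho).$$
For $\rho=t\delta_n$ with $t\ge1$, we have $n/k_\rho=t^{2+\alpha}$. Hence, with $\lambda=(2+\alpha)(1-v)>0$,
$$\psi(k,\rho)\lesssim n\rho^2t^{-\lambda}(k/n)^{1/p}\qquad(k\le n).\tag{4.9}$$

**(Step 2)** For the same $\rho$, let
$$Z(\rho)=\sup_{g\in\mathcal F(f_0,\rho)}\Big|\sum_{i=1}^n\big(2\xi_ig(X_i)-g^2(X_i)+Pg^2\big)\Big|.$$
By (4.1), (4.2) and (4.9), $\mathbb EZ(\rho)\lesssim n\rho^2t^{-\lambda}$. The $i$th summand has norm at most $2(|\xi_i|+1)F_{f_0,\rho}(X_i)+\rho^2$.

Let $q=(2+\alpha)(p-1)$, choose $d$ with $2^d\lambda\ge q$, and set $x=4^{-d}n\rho^2/8$. The loss is at most $2$, so we may assume $n\ge4^{d+2}$. Then $\rho^2\le x/2$. By (2.3) and independence, the probability that some summand has norm above $x$ is at most
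$$Cn\,\mathbb E(|\xi_1|+1)^p\,\rho^{sp}x^{-p}\lesssim t^{-q}.$$
Now (4.4) gives $\mathbb P(Z(\rho)>n\rho^2/8)\lesssim t^{-q}$.

If $t\ge3$ and $\rho/2\le\|\tilde f_n-f_0\|<\rho$, the hypothesis on $\tilde f_n$ forces $Z(\rho)\ge n\rho^2/4-1>n\rho^2/8$. Summing over dyadic shells proves (b). ∎

### 4.5. Proof of Theorem 2

Condition (F) implies (C1) and the Glivenko–Cantelli property, so only (C2) needs proof. We compare the errors with a max-stable law, whose scaling replaces the Poisson construction used above.

We may assume $\eta<1$. Choose $\theta$ and define $\rho_m$ by
$$\max\Big\{\frac\alpha{2+\alpha},\frac1{2p},\frac{1-\eta}p\Big\}<\theta<\frac1p,\qquad\rho_m=m^{-(1-\theta)/2}.$$
Then $\rho_m/\delta_m$ is a positive power of $m$. By (4.3),
$$\psi(k,2\rho_m)\lesssim k^\theta\qquad(k\le m).\tag{4.10}$$

Let $\zeta_i$ be i.i.d. and symmetric, with $\mathbb P(|\zeta_i|\le t)=\exp(-ct^{-p})$. Put
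$$Z_m(\rho)=\sup_{g\in\mathcal F(f_0,\rho)}\sum_{i\le m}\xi_ig(X_i),\qquad H_m(\rho)=m^{-1/p}\,\mathbb EZ_m(\rho).$$
Define $G_m(\rho)$ like $H_m(\rho)$, with $\zeta_i$ in place of $\xi_i$. By symmetry, inserting absolute values changes these expectations by at most a factor of $2$. Below, $k$ and $m$ are powers of $2$.

**(Step 1)** We prove three estimates. The first is
$$H_m(\rho)\asymp G_m(\rho)\ \text{ for all }\rho,\qquad|H_m(\rho)-G_m(\rho)|\lesssim m^{\theta-1/p}\ \text{ for }\rho\le2\rho_m.\tag{4.11}$$
Both $|\xi_1|$ and $|\zeta_1|$ have tails comparable to $1\wedge t^{-p}$. The left part therefore follows from the comparison principle for symmetric multipliers [8, Lemma 4.6].

Both upper quantile functions equal $(c/u)^{1/p}+O(u^{-(1-\eta)/p})$ on $(0,1)$. Couple $\xi_i$ and $\zeta_i$ through a common sign and a common quantile. Then $\|\xi_1-\zeta_1\|_{1/\theta,1}<\infty$, and the right part follows from (4.1) and (4.10).

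The second estimate is that, for $k\le m$,
$$G_k(\rho)\le G_m(\rho)\ \text{ for all }\rho,\qquad G_m(\rho)\le G_k(\rho)+Ck^{\theta-1/p}\ \text{ for }\rho\le2\rho_m.\tag{4.12}$$
Split the $m$ terms into $k$ equal blocks, and select in each block the term with the largest $|\zeta_i|$. The selected terms form a copy of $(m/k)^{1/p}\sum_{i\le k}\zeta_ig(X_i)$. Averaging over the remaining signs gives the left part.

The expected number of unselected terms with $|\zeta_i|>t$ is at most $y\wedge(y^2/k)$, where $y=cmt^{-p}$. By (4.1) and (4.10), these terms contribute at most
$$C\int_0^\infty\big(y\wedge(y^2/k)\big)^\theta dt\lesssim(m/k)^{1/p}k^\theta,$$
because $p\theta<1<2p\theta$. This gives the right part. In particular, $G_m(2\rho_m)$ and $H_m(2\rho_m)$ are bounded.

The third estimate is that, for some $r'>0$ and all $\rho\ge\delta_m$ and $t\ge1$,
$$H_m(\rho)\le H_m(t\delta_m)+Cm^{1-1/p}\rho^2+Ct^{-r'}H_m(\rho).\tag{4.13}$$
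On $\{\|\hat f_m-f_0\|<t\delta_m\}$, the definition of the LSE gives
$$2Z_m(\rho)\le2Z_m(t\delta_m)+1+\sup_{g\in\mathcal F(f_0,\rho)}\sum_{i\le m}g^2(X_i).$$
The last two terms have mean $O(m\rho^2)$, by (4.2) and (4.3). The complementary event is handled by (2.2) and Hölder's inequality, provided that for a fixed $q\in(1,p)$,
$$(\mathbb EZ_m(\rho)^q)^{1/q}\lesssim\mathbb EZ_m(\rho)+1.$$

To check this, let $F=F_{f_0,\rho}$, $M=\max_{i\le m}|\xi_i|F(X_i)$ and $a=(mPF^p)^{1/p}$. By (T), $m\mathbb P(|\xi_1|F(X_1)>x)\lesssim(a/x)^p$ for all $x>0$, and the reverse bound holds for $x\ge2$. Thus $(\mathbb EM^q)^{1/q}\lesssim a$. If $a\ge2$, then also $a\lesssim\mathbb EM\lesssim\mathbb EZ_m(\rho)$. Now apply (4.4).

**(Step 2)** We show that $U_m(f_0):=G_m(\rho_m)$ decays polynomially. By (4.12), $U_m\le G_{2m}(\rho_m)$. Apply (4.11) and (4.13) at sample size $2m$, with $t=\rho_{2m}/\delta_{2m}$. For some $0<\beta\le1/p-\theta$, this gives
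$$U_m\le U_{2m}+Cm^{-\beta}.$$

Let $w_k(f_0)=G_k(0+)$. By (4.12), $w_k$ increases to a finite limit $w\le w_k+Ck^{-\beta}$, and $\limsup_mU_m\le w$. Summing the last display over dyadic sample sizes therefore yields
$$U_m\le w+Cm^{-\beta}\le w_m+C'm^{-\beta}\quad\text{on }\mathcal F.\tag{4.14}$$
If $\|f-f_0\|<\rho_m$, then (4.6) gives $U_m(f)\ge w_m(f_0)$, and so $w_m(f)\ge w_m(f_0)-C'm^{-\beta}$. Applying Lemma 2 to the two halves of a sample of size $2m$, we obtain
$$2^{1/p}w_{2m}(f_0)\ge2w_m(f_0)-C'm^{-\beta}.$$
In the limit, $2^{1/p}w\ge2w$. Since $p>1$, this forces $w=0$. By (4.14), $U_m\lesssim m^{-\beta}$.

**(Step 3)** It remains to improve the exponent. Fix $t$ so that $Ct^{-r'}\le1/2$ in (4.13), and let $h_m=G_m(t\delta_m)$. For $L$ a power of $2$, estimates (4.11)–(4.13) and (2.1) give
$$h_m\le G_{Lm}(t\delta_m)\le C_1h_{Lm}+C_L\delta_m^s,$$
where $C_1$ does not depend on $L$. Choose $L$ with $C_1L^{-\min\{\beta,\,s/(2+\alpha)\}}\le1/2$, and iterate. For large $j$ we have $h_{L^jm}\le U_{L^jm}$, so $C_1^jh_{L^jm}\to0$. Hence $h_m\le2C_L\delta_m^s$.

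For $k\le m$, Jensen's inequality and (4.12) now give
$$\psi(k,\delta_m)\lesssim k^{1/p}\sup_{f_0}G_k(\delta_m)\lesssim k^{1/p}\delta_m^s.$$
Monotonicity and subadditivity of $\psi$ remove the restriction to powers of $2$. This proves (C2). ∎

### 4.6. Proof of Theorem 3

We show that an estimator with small risk must fit most of the large errors, which the definition of $K$ forbids.

Write $f_j=\mathbf 1_{I_j}$, and let $R$ be the maximal risk in the statement. Take $f_0=f_J$, with $J$ uniform and independent of everything else. Define
$$L_j(f)=\sum_{i\ge2}\big[(f-f_j)^2(X_i)-2\xi_if(X_i)\big]+\mathrm{pen}(f).$$
Replace $(X_1,\xi_1)$ by an independent copy $(X_1',\xi_1')$. Let $\tilde f_j$ be the estimator computed from this modified sample under the truth $f_j$, and put $\ell_j=L_j(\tilde f_j)$. Let $I_{J'}$ be the cell containing $X_1$, and let $\nu=\#\{i\ge2:X_i\in I_J\cup I_{J'}\}$.

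The minimizing properties and $0\le(f-f_j)^2\le4$ give
$$\begin{aligned}L_J(\hat f)-2\xi_1\hat f(X_1)&\le L_J(\tilde f_{J'})-2\xi_1\tilde f_{J'}(X_1)+5,\\ \ell_J&\le L_J(\hat f)+4|\xi_1'|+5,\\ L_J(\tilde f_{J'})&\le\ell_{J'}+4\nu.\end{aligned}$$
Consequently,
$$2\xi_1\big(\tilde f_{J'}(X_1)-\hat f(X_1)\big)\le\ell_{J'}-\ell_J+4\nu+4|\xi_1'|+10.$$
Given the modified sample and $\xi_1$, both $J$ and $J'$ are uniform, so $\ell_{J'}-\ell_J$ averages to zero. Also $\mathbb E\nu\le2n/D$. Therefore
$$\mathbb E\big[\tilde f_{J'}(X_1)-\hat f(X_1)\,\big|\,\xi_1\ge T\big]\le\frac{4n/D+2\mathbb E|\xi_1|+5}T\le0.3.$$
The variable $\tilde f_{J'}(X_1)$ is independent of $\xi_1$. By the Cauchy–Schwarz inequality, its mean is $\sum_j\mathbb EP(\tilde f_j\mathbf 1_{I_j})\ge1-\sqrt DR$.

The same argument applies to each observation. With $M=\#\{i:\xi_i\ge T\}$ and $\mu=\mathbb EM\ge K$, we conclude that
$$\mathbb E\sum_{i:\,\xi_i\ge T}\hat f(X_i)\ge\mu(0.7-\sqrt DR).$$

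On the other hand, symmetrization and splitting into blocks of size $K$ give
$$\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i:\,\xi_i\ge T}(f(X_i)-Pf)\Big|\le\frac{2(\mu+K)}{100}\le0.04\mu.$$
Since $D\ge20$ and $\mu\ge100$,
$$\mathbb E[M\cdot P\hat f]\le\mu(D^{-1}+R)+\mathbb E|M-\mu|\le\mu(0.15+R).$$
Combining the last three displays gives $2\sqrt DR\ge1/2$. As $D\le21n/T$, the theorem follows. ∎

## 5. Proof of the impossibility result

*Proof of Proposition 1.* Let $P$ be uniform on $[0,1)$. Partition this interval into intervals $B_j$ of length $\pi_j=100^{-j}$, $j\ge1$, and an interval $A$ of length $98/99$.

Put $c_j=\pi_j/20$, and choose integers $k_j\ge\pi_j^{-2}$ with $u_{k_j}\le c_j/2$. Divide $B_j$ into equal cells of length $w_j\le e^{-k_j}$. Let $\mathcal H_j$ consist of the indicators of unions of at most $k_j$ of these cells. Define
$$\mathcal F=\Big\{c\mathbf 1_A+\sum_jh_j:c\in[0,1],\ h_j\in\mathcal H_j\Big\},\qquad\mathcal F'=\{0\}\cup\bigcup_j(c_j\mathbf 1_A+\mathcal H_j).$$
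Both classes are pointwise measurable. They have finite $L_1(P)$ bracketing numbers, so they are Glivenko–Cantelli.

(i) Here $b:=2/(2+\alpha)<1-1/p$. Minimize the sum of squares exactly, and separately on $A$ and on each $B_j$. On $A$ the estimator is a truncated mean. By the von Bahr–Esseen inequality, its squared risk is $O(n^{1-(p\wedge2)})=O(n^{-b})$.

On $B_j$ the squared loss is at most $2k_jw_j$. It vanishes if every cell is occupied and has average error in $(-1/2,1/2)$. By the von Bahr–Esseen and Fuk–Nagaev inequalities, an average of $m$ errors leaves this interval with probability at most $C_pm^{1-p}$. Averaging over the binomial count shows that a given cell fails with probability $\lesssim(nw_j)^{1-p}$. There are at most $1/w_j$ cells, so the squared risk on $B_j$ is at most
$$Ck_j\min\{w_j,(nw_j)^{1-p}\}\le Cn^{-b}k_jw_j^{1-bp/(p-1)}.$$
The exponent of $w_j$ is positive, so the sum over $j$ is $O(n^{-b})$. Markov's inequality gives (a).

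(ii) Take $n=k_j$ and let $j\to\infty$. With probability tending to one:

- the design points in $B_j$ occupy distinct cells;
- at least $n\pi_j/3$ of them have error $+1$;
- at most $n\pi_j/50$ design points lie in $\bigcup_{l>j}B_l$.

On this event, some member of $c_j\mathbf 1_A+\mathcal H_j$ improves on the sum of squares at $0$ by at least $n\pi_j/3-3nc_j>n\pi_j/6$. A member with index $l>j$ improves on it by at most $n\pi_j/50+2nc_{j+1}<n\pi_j/40$. Since $n\pi_j\to\infty$, every LSE is nonzero and has index at most $j$. Its norm is then at least $c_j\sqrt{98/99}\ge u_n$. ∎

## 6. Remaining proofs

### 6.1. Proof of Corollary 1

Take $\alpha=(2-sp)/(p-1)$ in Theorem 1. A VC-subgraph model is Glivenko–Cantelli and satisfies (C1), and we saw in Section 4.1 that (C2) implies (2.3).

Conversely, assume (2.3). Let $k\le\delta^{-(2+\alpha)}$, $F=F_{f_0,\delta}$ and $b=k^{1/p}\delta^s$. Then $kP(F>x)\lesssim(b/x)^p$, and so $kP(F\mathbf 1_{F>b})\lesssim b$.

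If $p<2$, Dudley's bound, applied conditionally on the covariates, bounds the local Rademacher average by a multiple of
$$\mathbb E\Big(\sum_{i\le k}F^2(X_i)\Big)^{1/2}\le\big(kP(F^2\mathbf 1_{F\le b})\big)^{1/2}+kP(F\mathbf 1_{F>b})\lesssim b.$$

Now let $p\ge2$. The regions $\{F>b\}$ and $\{F\le b/k\}$ contribute $O(b)$. The rest is covered by the sets
$$A_l=\{2^{-l-1}b<F\le2^{-l}b\},\qquad0\le l\le\log_2k,$$
which satisfy $kP(A_l)\lesssim2^{lp}$.

By [12], a VC-subgraph class with envelope $E$ and $L_2(P)$ radius at most $\sigma\le\|E\|$ has Rademacher average at most a multiple of
$$\sigma\sqrt{k\Lambda}+\|E\|_\infty\Lambda,\qquad\Lambda=\log(e\|E\|/\sigma).$$
On $A_l$ take $E=2^{-l}b\mathbf 1_{A_l}$ and $\sigma=\|E\|\wedge(\delta\vee2^{-l}b/\sqrt k)$. Then $\Lambda\lesssim l+1$, so $A_l$ contributes $\lesssim(l+1)(\sqrt k\,\delta+2^{-l}b)$. The total is $\lesssim b+\sqrt k\,\delta\log^2(2k)$. Since $p\ge2$ and $k\le\delta^{-(2+\alpha)}$, we have $\sqrt k\,\delta\le b\delta^{\alpha/2}$. This absorbs the logarithm and proves (C2). ∎

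### 6.2. Proof of Corollary 2

If (i) holds, apply Theorem 2 with $r=1$ and $\alpha$ slightly below $2/(p-1)$. Condition (C2) at $k=1$ is (ii).

Suppose that (ii) holds. By (4.3) and subadditivity,
$$\psi(k,\delta)\lesssim\min\{k^{\alpha_0/(2+\alpha_0)},k\delta^\gamma\}+\sqrt k\,\delta^{1-\alpha_0/2}.$$
For $k\le\delta^{-2p/(p-1)}$, both terms are at most $k^{1/p}\delta^{\gamma'}$ for some $\gamma'>0$. For the first term, take a weighted geometric mean, using $\alpha_0/(2+\alpha_0)<1/p<1$. For the second, use
$$1-\frac{\alpha_0}2-\frac{(p-2)_+}{p-1}>0.$$

Now choose $p'<p$ and $\alpha\in[\alpha_0,2/(p-1))$ so close to their upper limits that $(2+\alpha)/p'-\alpha\le\gamma'$ and $(2+\alpha)(p'-1)>1$. Then (c) holds for $(p',\alpha)$, and $\|\xi_1\|_{p',1}<\infty$. Integrating the tail bound in (b) gives the risk $O(n^{-1/(2+\alpha)})$, which proves (i). ∎
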